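# Partial Disclosure in Dynamic Lending Games with Many Lenders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic lending game of Atanasov, Mallmann-Trenn and Ventre, showing rival supply to only one of two lenders can raise total payoff. We ask whether this effect survives when lenders are numerous and the fee grid is fine, and what share of informed lenders makes it largest. Each lender owns one reusable unit, all units are initially available, and lenders may randomise over stationary strategies.

When demand is $r>1$ times supply, we determine the limiting payoff per lender for every sequence of equilibria as the market grows and the grid becomes fine. Informing nobody and informing everybody give the same limit. Informing a share $\theta$ multiplies it by
$$1+\frac{\delta}{\delta+\mu}\,\theta\ln\frac{r-\theta}{r-1},$$
where $\delta$ is the discount rate and $\mu$ the return rate. For every $0<\theta<1$, this factor exceeds one and is unbounded as $r\downarrow1$, although disclosure does not change total lending. We also treat any fixed number of such lenders and any positive rates. On a sufficiently fine grid, every equilibrium with partial disclosure has higher total payoff than every equilibrium without disclosure.

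## 1 Introduction

Suppose a platform lists thousands of owners, each with one room or one machine to rent. Each borrower takes the cheapest available unit and later returns it. The platform knows how many units are available and can share this number with any owners it chooses. Informed owners can reprice as the market fills, while the others keep one fee. How do borrowers' total payments depend on the share of owners who are informed?

Atanasov, Mallmann-Trenn and Ventre [1] introduced a game in which this question can be posed. They show that informing only the smaller of two lenders can yield higher total payoff than informing both or neither. Their comparisons involve two or three lenders and two or three permitted fees. One might therefore expect the effect to disappear once each lender is negligible and can undercut almost for free. We show that it persists and can be arbitrarily large.

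The reason is that the two kinds of lender are willing to wait on different terms. An uninformed lender that enters early accepts a low fee on all its future loans. Competition among such lenders makes the marginal fee rise at rate $\delta$. An informed lender can reprice every loan, so it waits only if fees rise at rate $\delta+\mu$. Both paths reach the highest fee when supply runs out, so the first lies above the second. In a mixed market, the informed lenders enter first. The uninformed lenders then set the marginal fee along the higher path, and the informed lenders collect it each time their units return.

**Our contribution.** All results concern lenders with one unit each, starting from full availability. Equilibria are Nash equilibria of the game in [1], pure or mixed.

*Notation.* There are $n$ lenders, of whom $k$ are informed. Disclosure is *partial* if $0<k<n$.

1. Fix $n\ge2$ and any positive rates. On a sufficiently fine fee grid, every equilibrium with partial disclosure has higher total payoff than every equilibrium with $k=0$ (Proposition 1).
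2. Let the market grow and the grid become fine, with demand $r>1$ times supply. We find the limiting average payoffs of informed and uninformed lenders. They are the same for every sequence of equilibria (Theorem 1).
3. In this limit, total payoff is strictly concave in the informed share and is lowest at the two endpoints. As $r\downarrow1$, the maximising share tends to one and the gain factor tends to infinity (Corollary 1).
4. For informed shares strictly between zero and one, explicit pure strategies attain these limits as approximate equilibria (Proposition 2).

**Related literature.** The closest work is [1], whose model and lending-invariance lemma we use. Garcia et al. [7] find that unilateral disclosure of non-reusable capacity can outperform mutual disclosure. Brown and MacKay [3] show that differences in pricing frequency can raise prices in a differentiated oligopoly. Our lenders offer identical units and are individually negligible in the limit. Huang [9] documents pricing frictions among Airbnb hosts, and Elmachtoub and Shi [5] compare static and dynamic pricing for a single owner of reusable units.

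The two endpoints have classical counterparts. Dispersion among fixed prices goes back to Prescott [11] and Dana [4], and our finite-market argument for $k=0$ follows the usual reasoning for contests [2]. The indifference condition for informed lenders is a version of Hotelling's rule [8]. Equality of the endpoints resembles revenue equivalence between discriminatory and sequential auctions [12]. The weights in Lemma 1 are discounted versions of the link costs used in state-dependent routing [10]. What we add is the solution of the mixed market with reusable units.

Small players in a dynamic game need not be price takers [6]. Here quotes may vary arbitrarily with the exact number of available units, so one deviation can alter many later fees. Much of our proof consists in deriving price-taking behaviour from the equilibrium conditions.

## 2 Model

### 2.1 Lenders and lending mechanism

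Each of $n\ge2$ lenders owns one unit, initially available. Borrowers arrive at Poisson rate $\lambda>0$. Each books the available unit with the lowest quote and pays that fee at once. Ties are broken uniformly, and a borrower who finds no unit leaves. Loans end independently at rate $\mu>0$.

Fees belong to a finite set $P\subset(0,1]$ containing $1$. Its *mesh* is the largest gap between consecutive points of $P\cup\{0\}$. We measure time so that $\mu=1$. The discount rate $\delta>0$ therefore stands for $\delta/\mu$ in the original units.

### 2.2 Information and strategies

The *level* $Y(t)$ is the number of units on loan. By [1, Lemma 1], its law does not depend on strategies or information: it rises at rate $\lambda$ when below $n$ and falls at rate $Y$. A booking *at level $j$* takes $Y$ from $j$ to $j+1$.

An informed lender observes its rivals' aggregate available supply, and hence the level. Its pure stationary strategy is a *schedule*, an arbitrary map from $\{0,\ldots,n-1\}$ to $P$. An uninformed lender observes only its own availability, so its schedule is constant.

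### 2.3 Payoffs and equilibrium

Lender $i$'s payoff $V_i$ is the expected discounted sum of its fees. A mixed strategy draws one admissible schedule at time zero, independently of the other lenders. A profile is an *$\varepsilon$-equilibrium* if no lender can gain more than $\varepsilon$ by changing its strategy, and an *equilibrium* if $\varepsilon=0$. The game is finite, so equilibria exist. They include the pure stationary equilibria studied in [1].

## 3 Results

We begin with a version of lending invariance for a single lender. Let $B_j$ be the expected discounted number of bookings in a market with $j$ units and arrival rate $\lambda$, and put $b_j=B_j-B_{j-1}$. A lender that is always last in line receives $b_n$ discounted bookings. Define
$$\phi(j)=\mathbb E\big[e^{-(1+\delta)\tau}\mid Y(0)=j\big],\qquad 0\le j\le n-1,$$
where $\tau$ is the time at which $Y$ first reaches $n-1$. Then $\phi$ is strictly increasing and $\phi(n-1)=1$.

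**Lemma 1 (Individual lending invariance).** *Give a booking at level $j$ the weight $\phi(j)$. Under any strategies, each lender's expected discounted weighted number of bookings is $b_n$.*

*Proof.* Consider a lender that is last in line, with $j$ rival units on loan. Let $W_0(j)$ and $W_1(j)$ be its discounted future bookings when its own unit is available and on loan, respectively.

For $j\le n-2$, compare the situations defining $W_0(j+1)$ and $W_1(j)$. Pair the extra rival loan in the first with the lender's own loan in the second. The number of other loans evolves as $Y$. The situations merge when the paired loans end, at rate one, or when that number reaches $n-1$. Only in the latter case does the first situation yield an extra booking. Hence $W_0(j+1)-W_1(j)=\phi(j)$.

Under any strategies, the weight received plus the subsequent value of $W$ is therefore the same whoever serves an arrival. At level $n-1$ there is no choice, and the weight is one. Thus $W$ solves the payoff equations for weighted bookings under every profile, and $W_0(0)=b_n$. ∎

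### 3.1 A fixed number of lenders

**Proposition 1 (Partial disclosure raises total payoff).** *Fix $n\ge2$ and $\lambda,\delta>0$. There are constants $c,C>0$ such that:*

1. *In every equilibrium, every lender earns at least $b_n$.*
2. *If $k=0$, every lender earns at most $b_n+C\operatorname{mesh}(P)$ in every equilibrium.*
3. *If $k=n$ and $P$ contains the values of $\phi$, it is an equilibrium for all lenders to quote $\phi$. Each then earns $b_n$.*
4. *If $0<k<n$ and $\operatorname{mesh}(P)<c$, every equilibrium has total payoff at least $nb_n+c$.*

*Proof.* By Lemma 1, always quoting $1$ earns at least $b_n$. If all rivals quote $\phi$, no booking at level $j$ pays more than $\phi(j)$, so no deviation earns more than $b_n$. This proves parts 1 and 3.

For part 2, let $\epsilon$ be the mesh, which we may assume small. With constant fees, the lender ranked $j$ receives $b_j$ discounted bookings, and tied lenders share their ranks equally. Lemma 1, applied to rank $j-1$ in a market with $j$ units, gives $b_{j-1}>b_j$. By part 1, every fee used is at least $b_n/b_1$.

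Let $q$ be the highest fee used, say by lender $i$. Moving one step below $q$ costs it at most $\epsilon b_1$. The move raises its bookings by at least a positive constant whenever a rival also quotes $q$. Such a tie therefore has probability $O(\epsilon)$, so $V_i\le b_n+O(\epsilon)$. Lender $i$ can also earn at least $V_{i'}-\epsilon b_1$ by quoting one step below the lowest fee used by any other lender $i'$. The bound thus holds for every lender.

Suppose part 4 fails. Then there is a sequence of equilibria with mesh tending to zero and every $V_i\to b_n$. Every set $A$ of available lenders can be reached by $n$ bookings followed by suitable returns. The discounted number of arrivals that find $A$ is therefore at least some $\gamma>0$, uniformly over pure profiles.

Let $A$ contain an informed lender $i$ and at least one other lender, and put $j=n-|A|$. For small $\eta>0$, let $i$ quote a fee in $[\phi(j)+\eta,\phi(j)+2\eta]$ at level $j$, and $1$ elsewhere. By Lemma 1, it earns at least
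$$b_n+\gamma\eta\,\mathbb P\big[\text{all of }A\setminus\{i\}\text{ quote above }\phi(j)+2\eta\text{ at level }j\big].$$
This probability must tend to zero. In the limit, the fee paid in state $A$ is at most $\phi(j)$. The same bound is trivial for an informed lender that is alone.

If a nonempty $A$ contains only uninformed lenders, apply the argument to $A\cup\{i\}$ with $i$ informed. Their quotes do not depend on the level, so the limiting fee in $A$ is at most $\phi(j-1)<\phi(j)$. Summing Lemma 1 over lenders now gives a limiting total payoff below $nb_n$, a contradiction. ∎

Part 3 describes just one equilibrium under full disclosure. The next result covers all of them in large markets.

### 3.2 Large markets

**Theorem 1 (Payoffs under any informed share).** *Fix $r>1$, $\delta>0$ and $\theta\in[0,1]$. Let $n\to\infty$ with*
$$\lambda_n/n\to r,\qquad k_n/n\to\theta,\qquad \operatorname{mesh}(P_n)\to0,\qquad \varepsilon_n\to0,$$
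*and choose any $\varepsilon_n$-equilibrium of each game. Put*
$$v=\frac{1+\delta}{\delta}\Big(1-\frac1r\Big)^{\delta}.$$
*If $\theta<1$, the average uninformed payoff tends to $v$. If $\theta>0$, the average informed payoff tends to*
$$v\Big(1+\frac{\delta}{1+\delta}\ln\frac{r-\theta}{r-1}\Big).$$
*In all cases,*
$$\frac1n\sum_iV_i\to v\,\Gamma(\theta),\qquad \Gamma(\theta)=1+\frac{\delta}{1+\delta}\,\theta\ln\frac{r-\theta}{r-1}.$$

We first describe the limiting market. The law of large numbers gives $Y(t)/n\to y(t)=\min\{1,r(1-e^{-t})\}$ in probability, uniformly on bounded intervals. Write
$$t_x=\ln\frac r{r-x},\qquad T=\ln\frac r{r-1}.$$
Thus a share $x$ of the units is on loan at time $t_x$, and supply runs out at $T$. In every interval after $T$, all units are on loan at some moment with high probability, meaning with probability tending to one.

It suffices to identify the limit along a subsequence of any given subsequence. Give each lender and each booking mass $1/n$. The next two lemmas are proved in Appendix A.

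**Lemma 2 (Limiting flows).** *Along a subsequence, the following empirical measures converge weakly in probability to deterministic limits:*

- *the fees of uninformed lenders, with limit $G$;*
- *the fees of uninformed lenders on loan at time $t\le T$, with limit $U_t$;*
- *the times and fees of uninformed bookings up to $T$, with limit $\beta$.*

*The limits satisfy*
$$U_t(\cdot)=\int_0^te^{u-t}\beta(du,\cdot).\tag{1}$$
*For $t<T$, let $m(t)$ be the largest $p$ with $(t,p)\in\operatorname{supp}\beta$, or zero if there is none. Put $m(T)=1$. If any one lender deviates and quotes at most $q<m(t)$ throughout a neighbourhood of $t$, then with high probability its unit is on loan at some time in that neighbourhood.*

The function $m$ is upper semicontinuous. Let $I(t)=y(t)-U_t[0,1]$ be the mass of informed lenders on loan, and $J(t)=\theta-I(t)$ the mass available. These functions are Lipschitz, and $J(T)=0$. Informed lenders receive bookings at rate $\iota=\dot I+I\in[0,r]$.

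Along a further subsequence, their expected fee flow on $[0,T]$ converges weakly to $F(t)\iota(t)\,dt$, where $F(t)\in[0,1]$ is their mean fee. We write "$\iota$-a.e." for "at almost every time with $\iota>0$". For a bounded function $x$, define
$$\widehat x(t)=\sup_{t\le u\le T}e^{-(1+\delta)u}x(u).$$

In the next lemma, $f$ is a fee that a deviating informed lender can obtain on its first booking. The possibly smaller fee $g$ remains obtainable after the deviation has disturbed its rivals.

**Lemma 3 (Informed deviations).** *Let $\theta>0$. There are measurable functions $0\le g\le f\le1$ on $[0,T]$ with the following properties.*

*(a) We have $F\le f$ and $F\iota\le g\iota+(f-g)\dot y$, $\iota$-a.e.*

*(b) For $s\in[0,T)$, put $\kappa_s(t)=I(s)e^{s-t}/\theta$ and*
$$x_s(s)=f(s),\qquad x_s(t)=\max\{m(t),\,g(t)+\kappa_s(t)(f(t)-g(t))\}\quad(t>s).$$
*Then*
$$\int_s^Te^{-\delta t}F\iota\,dt\ \ge\ J(s)e^s\widehat x_s(s)+\theta\int_s^Te^t\widehat x_s(t)\,dt.$$

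*(c) The informed lenders' total payoff after $T$, divided by $n$, tends to $\theta e^{-\delta T}/\delta$.*

*Proof of Theorem 1.*

**1. Bounds from uninformed quotes.** Let $\ell(t)$ be the least point of $\operatorname{supp}(G-U_t)$, or $1$ if this measure is zero. It is the lowest fee among available uninformed lenders. By (1), $U_t$ is continuous in total variation, so $\ell$ is upper semicontinuous. We use three facts.

- **(L1)** $F\le\ell$, $\iota$-a.e. If $\ell(t)<p$, a positive mass of lenders quoting below $p$ remains available near $t$. No booking there can pay more than $p$.
- **(L2)** If $U_u[0,1]>U_t[0,1]$ for times $u>t$ arbitrarily close to $t$, then $\ell(t)\le m(t)$. Since $U_t=G$ below $\ell(t)$, the increase requires bookings at fees of at least $\ell(t)$.
- **(L3)** If $t>0$, $p\in\operatorname{supp}G$ and $p<\ell(t)$, then $m(t)\ge p$. Otherwise, lenders with fees near $p$ receive no bookings just before $t$. By (1), a positive mass of them is then available at $t$, contradicting $p<\ell(t)$.

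**2. Best responses of informed lenders.** Suppose $\theta>0$. Let $\psi=\widehat x$ for $x=\max\{m,g\}$, and put $\Psi(t)=e^{(1+\delta)t}\psi(t)$. Thus $\Psi\ge m$. We show that
$$F=\Psi\ \ \iota\text{-a.e.},\qquad \psi\text{ is constant on each component of }\{t\in(0,T):J(t)>0\}.\tag{2}$$

Let $\chi\le\widehat x_s$ be bounded and nonincreasing. Since $e^t\iota=\theta e^t-(e^tJ)'$, Lemma 3(b) and integration by parts give
$$\int_s^Te^t\iota\,\big(e^{-(1+\delta)t}F-\chi\big)\,dt\ \ge\ \int_{[s,T)}e^tJ\,|d\chi|.\tag{3}$$
The right side includes the drop $\chi(s)-\chi(s+)$.

Let $s^*$ be the least time such that $F\le\Psi$, $\iota$-a.e. on $[s^*,T]$. Suppose $s^*>0$.

First suppose $J(s^*)>0$. Put $z(t)=(e^{-(1+\delta)t}f(t)-\psi(t))^+$. For $s<s^*$, apply (3) with $\chi=\psi$ after $s$ and $\chi(s)=\max\{\psi(s+),e^{-(1+\delta)s}f(s)\}$. Since $F\le f$,
$$J(s)z(s)\le re^T\int_s^{s^*}z(t)\,dt.$$
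Gronwall's inequality gives $z=0$ just below $s^*$. Hence $F\le\Psi$ there, contradicting the choice of $s^*$.

Now suppose $J(s^*)=0$. Choose $s<s^*$ close enough that $I\ge\theta/2$ and $\kappa_s>\kappa:=r/(r+\theta/2)$ on $[s,s^*]$. Where $\dot I<\dot y$, facts (L1) and (L2) give $F\le m$. Elsewhere $\iota\ge\dot y+\theta/2$, so Lemma 3(a) gives $F\le g+\kappa(f-g)$.

Thus $F\le x_s$, $\iota$-a.e. on $(s,s^*)$, with strict inequality wherever $F>\max\{m,g\}$. After $s^*$ we have $F\le\Psi\le e^{(1+\delta)t}\widehat x_s$. With $\chi=\widehat x_s$, the integrand on the left of (3) is therefore nonpositive and must vanish. It follows that $F\le\max\{m,g\}\le\Psi$, $\iota$-a.e. on $(s,s^*)$, again a contradiction.

Hence $s^*=0$. Apply (3) with $s=0$, taking $\chi=\psi$ on $(0,T]$ and $\chi(0)=\psi(0+)$. Both sides must vanish, which proves (2).

**3. Best responses of uninformed lenders.** A lender whose unit is on loan at time $t$ with probability $\omega(t)$ receives
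$$N[\omega]=(1+\delta)\int_0^\infty e^{-\delta t}\omega(t)\,dt$$
discounted bookings. For a fee $q$, consider the closed set $M_q=\{t\le T:m(t)\ge q\}\cup[T,\infty)$, and let $\tau(q)=\min M_q$. Put $\bar\omega_q(t)=0$ for $t<\tau(q)$. Otherwise put $\bar\omega_q(t)=e^{u-t}$, where $u$ is the last point of $M_q$ up to $t$.

By Lemma 2, quoting slightly below $q$ earns arbitrarily close to $qN[\bar\omega_q]$, or more, in the limit. Every uninformed lender therefore earns at least $w-o(1)$, where
$$w=\sup_{0\le q\le1}qN[\bar\omega_q]\ge v.$$

Disintegrate $\beta=G(dp)\beta_p(dt)$. By (1), $U_t(dp)=\omega_p(t)G(dp)$, where $\omega_p(t)=\int_{[0,t]}e^{u-t}\beta_p(du)\le1$. Set $\omega_p=1$ after $T$. For $G$-a.e. $p$, the measure $\beta_p$ is carried by $M_p$, so $\omega_p\le\bar\omega_p$.

The limiting total uninformed payoff is $\int pN[\omega_p]\,G(dp)$. It is at least $(1-\theta)w$, while its integrand is at most $w$. Using right continuity in $t$, we obtain
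$$\omega_p=\bar\omega_p,\qquad pN[\bar\omega_p]=w\qquad\text{for }G\text{-a.e. }p.\tag{4}$$
Also $\tau(p)>0$ for $G$-a.e. $p$, since $U_0=0$.

**4. Uninformed lenders remain active after entry.** Let $p\in\operatorname{supp}G$ have $\tau(p)>0$, and suppose $M_p$ has a gap $(a,b)$ with $a\in M_p$. By (4), all uninformed mass with fees below $p$ is on loan at $a$. The remaining uninformed mass receives no bookings in the gap. Hence
$$I(t)-I(a)\ge y(t)-y(a)>0\qquad(a<t<b).$$
This is impossible if $\theta=0$. Otherwise it shows that $J(a)>0$ and that informed lenders are booked arbitrarily soon after $a$.

By (2), $\Psi$ is strictly increasing near $a$, and $\Psi(a)\ge m(a)\ge p$. So (L1) and (2) give a time $t\in(a,b)$ with $\ell(t)\ge\Psi(t)>p$. Then (L3) gives $t\in M_p$, a contradiction.

Thus $M_p=[\tau(p),\infty)$. By (4), $G$-a.e. $p$ satisfies
$$p=H(\tau(p)),\qquad\text{where }H(t)=\frac{\delta w}{1+\delta}e^{\delta t}.$$
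Consequently $m\le H$ on $[0,T)$, and
$$J(t)=\theta+G[0,H(t)]-y(t).\tag{5}$$
Note that $H(T)\ge1$ because $w\ge v$.

**5. Informed lenders enter first.** Let $(a,b)$ be a component of $\{t\in(0,T):J(t)>0\}$, so $J(b)=0$. If $b<T$, the uninformed mass on loan must increase after $b$, and (L2) gives $\ell(b)\le m(b)\le H(b)$. If $b=T$, then $\ell(b)\le1\le H(b)$.

Informed lenders are booked arbitrarily shortly before $b$. By (2), (L1) and upper semicontinuity, $\Psi(b-)\le H(b)$. Since $\psi$ is constant on $(a,b)$,
$$m(t)\le\Psi(t)\le H(t)e^{t-b}<H(t)\qquad(a<t<b).\tag{6}$$
An uninformed entrant satisfies $H(\tau(p))=p\le m(\tau(p))$, so no uninformed mass enters during $(a,b)$. By (5), $J$ is strictly decreasing there. Thus $J(a)>0$, which forces $a=0$. Since $J(0)=\theta$, we conclude that
$$J(t)=(\theta-y(t))^+,\qquad G[0,H(t)]=(y(t)-\theta)^+.$$

**6. Total lender payoff.** If $\theta<1$, the last formula places $H(t)$ in $\operatorname{supp}G\subset[0,1]$ for $t_\theta\le t<T$. Hence $H(T)=1$ and $w=v$. If $\theta=1$, then $m=0$ before $T$, and $w=v$ directly. This proves the claim for uninformed lenders and gives $H(t)=e^{-\delta(T-t)}$.

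On $[t_\theta,T)$ we have $\ell=H$, and (L2) gives $m=H$. Let $\theta>0$. On this interval $\iota=\theta$, and $H=m\le\Psi=F\le\ell=H$ almost everywhere. Before $t_\theta$ we have $\iota=r$. There the upper bound on $\Psi$ in (6) is attained, because $m(t_\theta)=H(t_\theta)$ and $\psi$ is nonincreasing. Thus $F=\Psi^*$ almost everywhere, where
$$\Psi^*(t)=H(t)e^{-(t_\theta-t)^+}.\tag{7}$$
Adding the payoff after $T$ from Lemma 3(c), the limiting informed total is
$$\theta e^{-\delta T}+\theta e^{-\delta T}(T-t_\theta)+\frac{\theta e^{-\delta T}}\delta
=\theta v\Big(1+\frac\delta{1+\delta}\ln\frac{r-\theta}{r-1}\Big).$$
Every individual payoff is at most $1+1/\delta$, so a group of vanishing mass does not affect the overall average. ∎

### 3.3 The informed share

**Corollary 1 (The most profitable share).** *For $r>1$ and $\delta>0$, the function $\Gamma$ is strictly concave, with $\Gamma(0)=\Gamma(1)=1$. Its maximiser $\theta^*$ lies in $(1/2,1)$, does not depend on $\delta$, and solves*
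$$\ln\frac{r-\theta^*}{r-1}=\frac{\theta^*}{r-\theta^*}.$$
*As $r\downarrow1$ with $\delta$ fixed,*
$$\theta^*\to1,\qquad \Gamma(\theta^*)\sim\frac\delta{1+\delta}\ln\frac1{r-1}.$$

*Proof.* The derivative of $\theta\ln\frac{r-\theta}{r-1}$ is $\ln\frac{r-\theta}{r-1}-\frac\theta{r-\theta}$. It is strictly decreasing, positive at $1/2$ and negative at $1$. For fixed $\theta<1$ it tends to infinity as $r\downarrow1$, so $\theta^*\to1$. For the last claim, bound the function above by $\ln\frac r{r-1}$ and evaluate it at fixed shares arbitrarily close to one. ∎

For example, at $r=1.01$ the maximising share is about $77\%$. Relative to both full disclosure and no disclosure, limiting discounted payments rise by about $22\%$ when $\delta=0.1$ and by about $122\%$ when $\delta=1$. In the limit, the entire gain goes to the informed lenders, and the uninformed lenders lose nothing.

**Proposition 2 (Pure strategies).** *Let $0<\theta<1$, and let the games scale as in Theorem 1. They admit pure $\varepsilon_n$-equilibria for some sequence $\varepsilon_n\to0$.*

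*Proof.* Use $H(t)=e^{-\delta(T-t)}$ and $\Psi^*$ from (7), extended by $1$ after $T$. Number the uninformed lenders $k_n+1,\ldots,n$. Lender $i$ among them quotes $H(t_{i/n})$, rounded up to a permitted fee. At level $j$, each informed lender quotes the largest permitted fee strictly below $\Psi^*(t_{j/n})$.

If uninformed lender $i$ is booked at a level $j\le i$, all informed lenders and all cheaper uninformed lenders must be on loan. Hence $j\ge i-o(n)$. This remains true for the other lenders if one lender deviates. With high probability, no booking at time $t$ therefore pays more than $\Psi^*(t)+o(1)$. Moreover, at any $t>t_\theta$, all but $o(n)$ of the first $ny(t)$ lenders are on loan.

An uninformed lender quoting $q$ is not booked before $H$ reaches $q-o(1)$, so it earns at most $v+o(1)$. Lender $i$ attains this bound by conforming. In every interval after $t_{i/n}$, a more expensive lender is booked or supply runs out, so its unit is on loan with high probability.

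Finally, $\psi^*(t)=e^{-(1+\delta)t}\Psi^*(t)$ is nonincreasing. An informed lender on loan with probability $\omega(t)$ earns at most
$$\int\psi^*\,d(e^t\omega)+o(1)=\int e^t\omega\,|d\psi^*|+o(1)\le\int e^t|d\psi^*|+o(1).$$
Conforming attains this bound, since $\psi^*$ is constant before $t_\theta$ and, by symmetry, $\omega(t)\to1$ afterwards. ∎

## 4 Conclusion and Future Work

For lenders with one unit each, unequal access to supply information raises total payoff even when the fee grid is arbitrarily fine. In large markets where demand exceeds supply, every equilibrium gives the same limiting average payoff. A platform minimises limiting borrower payments by informing everyone or no one. Informing a strict subset can multiply those payments by an arbitrarily large factor when demand is close to supply.

The large-market gain accrues while the market fills, so it depends on the initial state and on discounting. We have not determined its size when $r\le1$ or when lenders own several units. Nor do we establish exact pure equilibria under partial disclosure. It would also be useful to study seasonal demand, under which the market fills repeatedly.

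## A Large Markets: Limiting Flows and Deviations

An *event* of the market is a booking or a return. For large $n$, each event below level $n$ is a booking with probability at least a fixed constant greater than $1/2$. Comparison with a biased random walk gives uniform exponential tails for two quantities:

- the number of events needed to climb one level;
- the number of bookings at a given level before $Y$ first reaches $n$.

### A.1 Proof of Lemma 2

**Coupling.** Run two copies of the market with the same path $Y$ and the same random tie-breaking orders. At a return, choose a uniform lender on loan in the first copy. In the second, choose its image under a bijection between the two on-loan sets that fixes their common members. We call this the *standard coupling*, and write $A,A'$ for the two available sets.

Suppose only lender $i$'s schedule differs between the copies. Let $E=A'\setminus(A\cup\{i\})$ be the set of *extra rivals*. A lender that returns in the second copy is then available in the first, so returns add nobody to $E$.

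At a booking, only the first copy's winner can join $E$. If it does and the second copy's winner is not $i$, the latter precedes it in the common order. The latter was therefore in $E$, and now leaves. Hence $|E|$ increases only when $i$ is booked in the second copy, and then by at most one. If all schedules agree, the same argument shows that $|A'\setminus A|$ never increases.

**Concentration.** Fix $t<T$ and a continuous function $\varphi:[0,1]\to[0,1]$. Let $Z$ be the sum of $\varphi$ over the fees of uninformed lenders on loan when $Y$ first reaches $\lfloor ny(t)\rfloor$. Reveal the $n$ schedules one at a time, followed by the pieces of history between first visits to successive levels.

Changing one schedule changes the conditional expectation of $Z$ by $O(1)$, since that lender's expected number of bookings is bounded. Changing one piece of history changes the resulting on-loan set by at most the combined number of events in the two pieces. The coupling does not increase this difference afterwards. The Doob martingale of $Z$ thus has at most $2n$ increments with bounded second moments, and $\operatorname{Var}Z=O(n)$.

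Only $o(n)$ events separate this first visit from time $t$, and events occur at rate $O(n)$. A diagonal argument gives deterministic limits $U_t$, uniformly in $t\le T$. Independence of the schedules gives $G$. Since each loan ends at rate one, the law of large numbers for returns identifies the limiting booking measure:
$$\int_{[0,t]\times[0,1]}\varphi\,d\beta=\int\varphi\,dU_t+\int_0^t\!\!\int\varphi\,dU_u\,du.$$
This is equivalent to (1).

**Deviations.** By the coupling, a unilateral deviation leaves $U$, and hence $\beta$, unchanged. This holds uniformly over lenders and deviations. If $t<T$ and $q<m(t)$, then with high probability an uninformed rival is booked above $q$ in any fixed neighbourhood of $t$. A lender quoting at most $q$ must be on loan at that moment. For $t=T$, use a moment when supply runs out. ∎

### A.2 Obtainable fees and Lemma 3(a)

Fix a large integer $L$ and put $q_l=l/L$. We choose a large $D$, then a small $\eta>0$, then a large $M\ge L$, all independent of $n$. Put $h_l=M^{-2l}$ for $1\le l\le L$. We ignore integer rounding and count only bookings made before $Y$ first reaches $n$. This changes the count on $[0,T]$ by $o(n)$.

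A booking is a *repeat* if it is not the first at its level. It is *$q$-backed* if it pays at least $q$ and, just before it, at least $\eta n$ lenders on loan have schedules quoting at least $q$ at its level.

Partition $[0,T]$ into finitely many blocks, each corresponding under $ny(\cdot)$ to at most $\eta h_Ln$ levels. For each $l$, consider the $h_ln$ levels immediately after a block. On that block, let $f_n$ be the largest $q_l$ for which at least $\eta h_ln$ of those levels carry a booking paying at least $q_l$. Put $f_n=0$ if there is no such $l$. Define $g_n\le f_n$ in the same way using $q_l$-backed bookings. Both are random step functions of the equilibrium history.

**Claim 1.** *The constants can be chosen so that, in expectation, at most $n/L+o(n)$ bookings pay more than $f_n+1/L$, and at most $n/L+o(n)$ repeats pay more than $g_n+1/L$.*

*Proof.* Fix $l$ and take the first block with $f_n<q_l$. Together with the following $h_ln$ levels, it contains at most $2\eta h_ln$ levels carrying a fee of at least $q_l$. Repeat with the first such block not yet fully covered. There are at most $2/h_l$ steps, so all these blocks contain at most $4\eta n$ such levels. By Cauchy–Schwarz, those levels carry $O(\sqrt\eta\,n)$ bookings in expectation. The same argument applies to $q_l$-backed bookings in blocks with $g_n<q_l$.

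It remains to count repeats paying at least $q_l$ that are not $q_l$-backed. For a repeat at level $j$, consider the stretch of history starting with the last return from $j+1$ to $j$. Before the repeat, this stretch contains one more return than bookings. Some lender that returned in it is therefore still available, and must quote at least $q_l$ at level $j$.

The expected number of stretches longer than $D$ events is $O(e^{-cD}n)$ for some $c>0$. In a shorter stretch ending in an unbacked repeat, that lender returned within distance $D$ of level $j$. At that moment, it was one of fewer than $\eta n+D$ lenders on loan quoting at least $q_l$ at $j$.

Returns with this property for some $j$ occur at rate at most $(2D+1)(\eta n+D)$. Each accounts for at most $D$ repeats. The expected number of unbacked repeats is thus $O(e^{-cD}+D^2\eta)n+o(n)$. Sum over $l$, choose $D$, and then choose $\eta$. ∎

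We next construct a random schedule that obtains these fees without knowing them. The *probe* attached to a block acts on the following $h_1n$ levels. Each level independently receives label $l$ with probability $M/(h_ln)$, for $1\le l\le L$, and is otherwise unlabelled. At label $l$, the lender quotes a permitted fee in $[q_{l-1},q_l)$. At unlabelled levels it quotes $1$.

**Claim 2.** *For large $M$, the following holds outside an event of probability at most $1/L+o(1)$. Suppose lender $i$ is available in the second copy when its probe begins, and the standard coupling is used while it waits. If $E=\varnothing$, it earns at least $f_n-1/L$ during the probe. If $|E|\le L$, it earns at least $g_n-1/L$.*

*Proof.* Fix $l$. The probability of a label smaller than $l$ in the first $2h_ln$ levels is at most $4/M$. With high probability, once $Y$ has passed these levels it reaches $n$ without revisiting the first $h_ln$. It therefore suffices to find, among the first $h_ln$ levels, one labelled $l$ at which $i$ wins if it is still waiting.

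If $f_n=q_l$, at least $\eta h_ln$ of these levels carry a booking paying at least $q_l$. Labels are independent of the first copy, so one such level has label $l$ except with probability $e^{-\eta M}$. When $E=\varnothing$, every available rival quotes at least $q_l$ at that booking, and $i$ wins.

For the second statement, start a *trial* at the first $q_l$-backed booking at each of these levels that has label $l$. The trial succeeds if the first copy continues with $L$ repetitions of the following pair of events: a lender quoting at least $q_l$ at that level returns, and then a borrower arrives. Its conditional probability of success is at least a constant $c(\eta,L)>0$. Trials at different levels do not overlap.

The probability that the first $K$ trials all occur and fail is therefore at most $(1-c(\eta,L))^K$. Given a first copy with $g_n=q_l$, the number of trials is binomial with mean at least $\eta M$. Choosing $K$ and then $M$ large makes it arbitrarily unlikely that $g_n=q_l$ and no trial succeeds.

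During a successful trial, every lender available in the first copy quotes at least $q_l$ at the trial's level. The same is true of every lender that returns in the second copy. Only the extra rivals present at the start can beat $i$, and each can do so once. There are at most $L$ of them and $L+1$ bookings, so $i$ wins. A union bound over $l$ completes the proof. ∎

Let $f$ and $g$ be weak-* limits in $L^\infty[0,T]$ of $\mathbb Ef_n$ and $\mathbb Eg_n$, taking $n\to\infty$ and then $L\to\infty$ along subsequences. Set both to zero at the endpoints and at times that are not Lebesgue points of both.

In each block, the number of informed bookings is $n\int\iota+o(n)$, and the number of non-repeat bookings is $n\int\dot y+o(n)$. Apart from the errors in Claim 1, every booking pays at most $f_n$ and every repeat at most $g_n$. Taking expectations and limits gives $F\iota\le f\iota$ and $F\iota\le g\iota+(f-g)\dot y$. This proves Lemma 3(a).

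### A.3 Proof of Lemma 3(b) and (c)

**The deviation.** Fix times $s\le u_1<\dots<u_R=T$ and a small $\zeta>0$. An informed lender $i$ keeps its drawn schedule below level $ny(s)$. At higher levels it quotes $1$, except in one window for each $j<R$:

- If $u_j>s$ and $x_s(u_j)=m(u_j)>0$, it quotes a fee in $[m(u_j)-2\zeta,m(u_j)-\zeta]$ at the levels corresponding to $[u_j-\zeta,u_j+\zeta]$.
- Otherwise, it draws a time uniformly from $[u_j+2\zeta^2,u_j+\zeta]$ and runs the probe attached to that time's block.

The last window is $[T-\zeta,T+\zeta]$, where the quote remains $1$.

Put $s'=s+\zeta^2$. Under the standard coupling, with high probability the copies agree until $s'$ unless $i$ is booked in the first copy at a level of at least $ny(s)$. This affects an expected mass $O(\zeta^2)+o(1)$ of lenders, which we include in the error terms. With high probability, the level does not fall below $ny(s)$ during any fixed bounded interval after $s'$.

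Call the interval between window $j-1$ and window $j$ the $j$th *lead-in*. The first lead-in starts at $s'$. A lender available at any time in a lead-in either receives the fee $1$ there or is available when the window opens. Define
$$a_1=a_1'=\theta-I(s)e^{s-u_1},\qquad a_j=\theta(1-e^{u_{j-1}-u_j}),\quad a_j'=\kappa_s(u_{j-1})a_j\quad(j\ge2).$$
We bound earnings in the $j$th lead-in and window on two disjoint events. Both bounds concern expectations in the deviating market, so we may use a different coupling for each.

**First availability.** Consider the event that $i$'s first availability from $s'$ onward falls in lead-in $j$. Under the standard coupling, this event is determined by the first copy, and $E$ stays empty until $i$ is booked. The mass of such lenders converges in probability to $a_j'+O(\zeta)$. If window $j$ is a probe, Claim 2 gives them total expected earnings of at least $a_j'\mathbb Ef_n-O(\zeta+1/L)-o(1)$.

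**Later availability.** For $j\ge2$, modify the coupling after $s'$. At every return, toss an independent coin with heads probability $1/Y$. If $i$ is on loan in the second copy, it returns exactly on heads. On tails, use the bijection, redrawing uniformly among the other lenders on loan if it selects $i$. While $i$ is available, use the standard coupling. Each copy retains its correct law.

Now $|E|$ can also increase at redraws, which occur at rate at most one. Its maximum on $[0,T]$ has bounded mean, so it is at most $L$ except with probability $O(1/L)$. Conditional on the first copy, the times of heads converge to a Poisson process of rate one, because returns occur at rate $Y$.

Consider the event that heads occurs in lead-in $j$ but $i$'s first availability was earlier. Then $i$ is available at some time in that lead-in. Conditional on the first copy, the expected mass of such lenders converges in probability to $a_j-a_j'+O(\zeta)$. For a probe, Claim 2 gives them total expected earnings of at least $(a_j-a_j')\mathbb Eg_n-O(\zeta+1/L)-o(1)$.

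**Payoff comparison.** In a window of the first kind, Lemma 2 gives both groups a fee of at least $m(u_j)-2\zeta$. In the last window, both receive $1$. Afterwards, a lender quoting $1$ is on loan at each fixed time with high probability, and earns a further $e^{-\delta T}/\delta-O(\zeta)-o(1)$.

Let $n\to\infty$, then $L\to\infty$, then $\zeta\to0$. Since $a_j'\ge\kappa_s(u_j)a_j$ and $a_1'=a_1$, the deviation payoffs after $s$, summed over informed lenders and divided by $n$, are at least
$$\sum_ja_je^{-\delta u_j}x_s(u_j)+\frac{\theta e^{-\delta T}}\delta.$$

The corresponding equilibrium payoff must be at least as large, because $\varepsilon_n\to0$. Its part after $T$ is at most $\theta e^{-\delta T}/\delta$ in the limit, since only $o(n)$ units are available at $T$ and fees are at most one. Letting $s\uparrow T$ proves (c).

For general $s$, write $\xi(t)=e^{-(1+\delta)t}x_s(t)$ and $u_0=s$. We have shown that
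$$\int_s^Te^{-\delta t}F\iota\,dt\ \ge\ J(s)e^s\xi(u_1)+\theta\sum_{j=1}^R(e^{u_j}-e^{u_{j-1}})\,\xi(u_j).$$
Take a fine partition of $[s,T]$. For each partition point $t$, choose a near-maximiser of $\xi$ on $[t,T]$, and use the chosen times as the $u_j$. As the partition and the approximation improve, the right side tends to
$$J(s)e^s\widehat x_s(s)+\theta\int_s^Te^t\widehat x_s(t)\,dt.$$
This proves (b). ∎
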